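# Averaged Hybrid Proximal Point Algorithms under a Minty Condition: Faster Residual Rates for Regular Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a continuous mapping $T$ and a relatively nonexpansive mapping $S$ on a closed convex subset $C$ of a uniformly convex and uniformly smooth Banach space $E$. Assume that some fixed point of $S$ is a Minty solution of the variational inequality $\mathrm{VI}(T-f,C)$. By averaging the hybrid projection over many anchors, we construct a sequence that converges strongly to a common solution. Its residual after $n$ approximate proximal steps is $O(n^{-1/r})$, where $r$ is a power type of convexity of an equivalent norm on $E$. If prescribed $d$-dimensional subspaces approximate the limit with error $O(d^{-s})$, for a rational $s>0$ unknown to the algorithm, the residual is $O(n^{-s-1/r})$. A second algorithm, which stops at a given tolerance, attains this order for every real $s\ge0$ as soon as one Minty fixed point is so approximable. In $\ell^r$, $2\le r<\infty$, no deterministic method has a better order for $s>0$, even for Lipschitz $T$. The bounds do not count the cost of projections and averages.

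## 1. Introduction

Throughout, $E$ is a real uniformly convex and uniformly smooth Banach space and $C\subset E$ is nonempty, closed, and convex. The mapping $T:C\to E^*$ is continuous, $f\in E^*$, and $S:C\to C$ is relatively nonexpansive. We seek a fixed point of $S$ that solves $\mathrm{VI}(T-f,C)$, that is, a point of
$$\Omega=\{x\in F(S):\langle y-x,Tx-f\rangle\ge0\ \ \forall y\in C\}.\tag{1.1}$$
The symbols $J$, $\phi$, and $\Pi$ are recalled in Section 2.

Extending a theorem of Qin and Su [2], Ceng, Guu, and Yao [1, Theorem 3.1] proved that a hybrid proximal sequence $\{x_n\}$ converges strongly to $\Pi_{F(S)}x_0$, and that this point lies in $\Omega$. Besides conditions on the parameters, they require that

(i) an implicit proximal point $\tilde x_n$ exists at every step;

(ii) $S$ is uniformly continuous;

(iii) $\langle x_n-\tilde x_n,T\tilde x_n-f\rangle\to0$.

These requirements can be met only if $\Pi_{F(S)}x_0$, which does not depend on $T$, happens to solve the inequality. No rate is given. Much later work uses a Minty condition on the data instead. Here it reads
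$$M:=\{q\in F(S):\langle y-q,Ty-f\rangle\ge0\ \ \forall y\in C\}\ne\emptyset.\tag{1.2}$$
We assume (1.2) from now on. Continuity gives $M\subset\Omega$, with equality when $T-f$ is monotone or pseudomonotone.

For nonmonotone inequalities with a Minty solution, Burachik and Díaz Millán [3] proved convergence of a hybrid method in finite dimensions. Deng, Hu, and Fang [4] obtained strong convergence in Hilbert spaces for weak-to-strong continuous mappings. The closest quantitative results are of two kinds. Dang and Lan [5] gave the dimension-free residual bound $O(n^{-1/2})$ for Lipschitz mappings. Anagnostides, Farina, Sandholm, and Zhang [6] gave an ellipsoid method whose cost is polynomial in the dimension and in the number of digits of accuracy. With more structure, Halpern's iteration has residual $O(1/n)$ for nonexpansive mappings in Hilbert spaces [7], and Haugazeau's hybrid method has error $O(n^{-1/2})$ under a linear error bound [8].

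Our aim is to remove (i)–(iii) under (1.2), and to show that regularity of a *solution* accelerates the hybrid method, with no monotonicity or error bound. Fix subspaces $\{0\}=V_0\subset V_1\subset\cdots$ of $E$ with $\dim V_d\le d$. For $s\ge0$ and $R>0$, consider the closed convex set
$$W(s,R)=\{x\in E:\operatorname{dist}(x,V_d)\le R(d+1)^{-s}\ \ \forall d\ge0\}.$$
A point is *regular of order $s$* if it lies in some $W(s,R)$. For example, in $L^2$ of the circle with trigonometric subspaces, every function in the Sobolev space $H^s$ is regular of order $s$.

Both algorithms are built from two operations.

*The test at a point $z\in C$.* Let $z_\lambda$ minimize $\lambda\langle y,Tz-f\rangle+\frac12\|y-z\|^2$ over $y\in C$. Take the largest $\lambda\in\{1,\frac12,\frac14,\dots\}$ with
$$\lambda\|Tz_\lambda-Tz\|\le\tfrac12\|z_\lambda-z\|.\tag{1.3}$$
The approximate proximal point is $\tilde z=z_\lambda$. Put
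$$\begin{gathered}
g=J(z-\tilde z)+\lambda(T\tilde z-Tz),\\
H(z)=\{y\in C:\langle y-\tilde z,g\rangle\le0,\ \ \phi(y,Sz)\le\phi(y,z)\},\\
\rho(z)=\max\Big\{\frac{\|z-\tilde z\|}{3},\ \frac{\phi(z,Sz)}{2\|Jz-JSz\|}\Big\},
\end{gathered}\tag{1.4}$$
with $0/0=0$. We call $\rho(z)$ the *residual*. Remark 2.6 compares it with the usual residuals.

*The center of a convex set.* By Lemma 2.3, there are $r\ge2$, $b>0$, and an equivalent norm $|\cdot|$ such that
$$|x|^r+|y|^r-2\Big|\frac{x+y}2\Big|^r\ge\|x-y\|^r,\qquad |x|\le b\|x\|\qquad\forall x,y\in E.\tag{1.5}$$
One may take $r=2$ in Hilbert spaces and $r=\max\{2,p\}$ in $L^p$. For $\delta>0$ and an integer $m\ge0$, let $\pi_{m,\delta}$ be the law of $v_1+\dots+v_m$, where the $v_i$ are independent and $v_i$ is uniformly distributed on
$$\{v\in V_{2^i-1}:\|v\|\le3\delta\,2^{m/r}\,2^{(m-i+1)^2}\}.$$
For a nonempty closed convex set $D$, let $P_D$ be the metric projection for $|\cdot|$, and define
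$$\begin{gathered}
w_D(v)=\exp\big(-(4|v-P_Dv|/\delta)^r\big),\qquad Z(D)=\int w_D\,d\pi_{m,\delta},\\
c_{m,\delta}(D)=\frac1{Z(D)}\int w_D(v)\,P_Dv\;d\pi_{m,\delta}(v).
\end{gathered}\tag{1.6}$$
Since $P_D$ is continuous and the measure has compact support, $c_{m,\delta}(D)$ is a well-defined point of $D$. For $m=0$ it is the projection of the single anchor $0$. Finally, put
$$\Lambda(s,R,\delta)=\big(2^{s^2/4}R/\delta\big)^{r/(rs+1)},$$
and let $m(s,R,\delta)$ be the least $m\ge1$ with $2^m\ge\Lambda(s,R,\delta)$.

**Algorithm 1.1.** Choose $x_0\in E$ and $\eta>0$, and write $h=\phi(\cdot,x_0)$. Let $(s_j,R_j)$, $j\ge2$, enumerate the pairs of a positive rational and a positive integer. Put $W_1=E$ and $W_j=W(s_j,R_j)$.

We maintain a set $K$ and a list of *cells* $G_0\supset\dots\supset G_l$. Initially $K=G_0=C$ and $l=0$. After every test, at a point $z$, replace $K$ by $K\cap H(z)$, delete the cells disjoint from $K$, and update $l$. Stage $k=1,2,\dots$ uses $\delta_k=2^{-k}$ and has three steps.

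1. Test $p_k=\Pi_Kx_0$.
2. Put $j=l+1$. Let $D=K\cap G_l\cap W_j$ if this set is nonempty, and $D=K\cap G_l$ otherwise. Append the cell
$$G_j=\{y\in D:h(y)\le\min_Dh+2^{-j}\eta\}.\tag{1.7}$$
3. Call a cell *settled* if it contains a point tested in this stage with residual at most $\delta_k$. While the last cell is unsettled, perform rounds $t=1,2,\dots$ as follows.
   - The *type* of round $t$ is the largest $j$ such that $2^j$ divides $t$. If $j>l$, skip the round.
   - Otherwise take the first unsettled cell $G_i$ with $i\ge j$, and test $c_{m,\delta_k}(K\cap G_i)$. Here $m=0$ for $j\le1$, and $m=m(s_j,R_j,\delta_k)$ for $j\ge2$.

   Once the last cell is settled, let $x_k$ be the first tested point that settles it.

**Algorithm 1.2.** Choose $\delta>0$, put $K=C$, and let $a=\lceil25+(12b)^r\rceil$. For $m=1,2,\dots$, repeat $3a2^m$ times:
$$z=c_{m,\delta}(K);\qquad\text{stop if }\rho(z)\le\delta;\qquad\text{otherwise replace }K\text{ by }K\cap H(z).\tag{1.8}$$

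Theorem 3.1 shows that Algorithm 1.1 converges strongly, with residual $O(n^{-s-1/r})$ after $n$ tests if its limit is regular of rational order $s$. Thus the dimension-free rate $n^{-1/r}$ and the approximation rate $n^{-s}$ *multiply*. For such problems in Hilbert spaces, this improves the order in [5] for every $s>0$, and the order in [7] for $s>1/2$. Theorem 3.3 gives an explicit bound for Algorithm 1.2, and Theorem 3.4 proves that the exponent is optimal in $\ell^r$. We count tests only: the projections and integrals use no further values of $T$ or $S$, but may be expensive.

Several ingredients are borrowed. The test follows Tseng [9] and Solodov and Svaiter [10]. The sequence $\{p_k\}$ is a shrinking projection sequence in the sense of [11]. The center combines the center of gravity method (see [12]) with exponential weighting [13], and the list of cells is a finite injury construction of the kind used in computability theory. The main new tool is Lemma 2.7, an analogue for averaged projections of Grünbaum's inequality [14] and its log-concave form (see [15]).

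*Notation.* Distances and diameters refer to the original norm $\|\cdot\|$, and $N_C$ is the normal cone of $C$.

## 2. Preliminaries

The normalized duality mapping $J:E\to E^*$ is determined by $\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$. In our setting it is a homeomorphism and is the derivative of $\frac12\|\cdot\|^2$. We write
$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2,$$
so that $\phi(x,y)\ge(\|x\|-\|y\|)^2$. For a nonempty closed convex set $D$, the point $\Pi_Dx$ is the unique minimizer of $\phi(\cdot,x)$ on $D$.

The mapping $S$ is *relatively nonexpansive* if two conditions hold. First, $\phi(q,Sx)\le\phi(q,x)$ for all $x\in C$ and all $q$ in the fixed point set $F(S)$. Second, every weak limit of a sequence $\{z_n\}\subset C$ with $\|z_n-Sz_n\|\to0$ lies in $F(S)$.

**Lemma 2.1** (Kamimura and Takahashi [16]). *If $\phi(y_n,z_n)\to0$ and one of the two sequences is bounded, then $\|y_n-z_n\|\to0$.*

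**Lemma 2.2** (Alber [17]). *For a nonempty closed convex set $D$, $x\in E$, and $y\in D$,*
$$\phi(y,\Pi_Dx)\le\phi(y,x)-\phi(\Pi_Dx,x).$$

**Lemma 2.3** (Pisier [18], Xu [19]). *A uniformly convex space has an equivalent norm whose modulus of convexity is of power type $r$ for some $r\ge2$. For such a norm there is $c>0$ with $|x|^r+|y|^r-2|(x+y)/2|^r\ge c|x-y|^r$ for all $x,y$.*

Rescaling this norm gives (1.5). Let $y\in D$ and apply (1.5) to $y-v$ and $P_Dv-v$. Since $(y+P_Dv)/2\in D$, we get
$$|y-v|^r\ge|P_Dv-v|^r+\|y-P_Dv\|^r.\tag{2.1}$$

**Lemma 2.4** (Prékopa [20]). *If $F:\mathbb R^d\times\mathbb R\to[0,\infty)$ is log-concave and its sections $F(\cdot,t)$ are integrable, then $t\mapsto\int F(u,t)\,du$ is log-concave.*

**Lemma 2.5.** *The test is well defined at every $z\in C$, and the following hold.*

(a) *$H(z)$ is closed and convex, $M\subset H(z)$, and $\operatorname{dist}(z,H(z))\ge\rho(z)$.*

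(b) *If $z_n\to x$ and $\rho(z_n)\to0$, then $x\in\Omega$.*

*Proof.* The optimality condition for $z_\lambda$ is
$$\lambda\langle z_\lambda-y,Tz-f\rangle\le\langle z_\lambda-y,J(z-z_\lambda)\rangle\qquad\forall y\in C.\tag{2.2}$$
Taking $y=z$ gives $\|z-z_\lambda\|\le\lambda\|Tz-f\|$.

Let $z_n\to x$, $\lambda_n\in(0,1]$, and $u_n=(z_n)_{\lambda_n}$. Dividing (2.2) by $\lambda_n$ shows that $x$ solves $\mathrm{VI}(T-f,C)$ whenever
$$\|z_n-u_n\|/\lambda_n\to0.\tag{2.3}$$
Condition (2.3) holds, in particular, if $\lambda_n\to0$ and $\lambda_n$ violates (1.3) at $z_n$. Indeed, then $u_n\to x$, and the quotient is less than $2\|Tu_n-Tz_n\|\to0$.

Consequently, if all steps were rejected at $z$, then $z$ would solve the inequality. But then $z_\lambda=z$ and (1.3) holds. So the test is well defined.

(a) Both constraints defining $H(z)$ are affine in $y$. By (2.2),
$$\langle y-\tilde z,\,g-\lambda(T\tilde z-f)\rangle\le0\qquad\forall y\in C.\tag{2.4}$$
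Together with (1.2) and relative nonexpansiveness, this gives $M\subset H(z)$. For $y\in H(z)$, (1.3) yields
$$\tfrac12\|z-\tilde z\|^2\le\langle z-\tilde z,g\rangle\le\langle z-y,g\rangle\le\tfrac32\|z-\tilde z\|\,\|z-y\|.$$
The affine function $\phi(\cdot,Sz)-\phi(\cdot,z)$ has linear part $2(Jz-JSz)$, equals $\phi(z,Sz)$ at $z$, and is nonpositive at $y$. Hence $\|z-y\|\ge\rho(z)$.

(b) The sequence $\{Sz_n\}$ is bounded, because $\phi(q,Sz_n)\le\phi(q,z_n)$ for $q\in M$. Therefore
$$\phi(z_n,Sz_n)\le2\rho(z_n)(\|z_n\|+\|Sz_n\|)\to0,$$
and Lemma 2.1 gives $x\in F(S)$. If the accepted steps are bounded away from zero along a subsequence, they satisfy (2.3) along it. Otherwise they tend to zero, and their doubles, which were rejected, satisfy (2.3). In both cases $x\in\Omega$. ∎

*Remark 2.6.* If $T$ is $L$-Lipschitz, the accepted step is at least $\lambda_0=\min\{1,1/(4L)\}$. A test then uses one value of $S$ and at most $2+\log_2(1/\lambda_0)$ values of $T$. By (2.4),
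$$\operatorname{dist}\big(f,\,T\tilde z+N_C(\tilde z)\big)\le\frac{\|g\|}{\lambda}\le\frac{9}{2\lambda_0}\rho(z).$$
For merely continuous $T$, we claim no uniform bound on the length of the line search. The second term of $\rho(z)$ equals $\frac12\|z-Sz\|$ in a Hilbert space. In other spaces our rates refer to the quotient in (1.4).

For fixed $m$ and $\delta$, define
$$I_{m,\delta}(y)=-\log\int\exp\big(-(4|y-v|/\delta)^r\big)\,d\pi_{m,\delta}(v).$$

**Lemma 2.7.** *Fix $m\ge0$ and $\delta>0$, and write $c=c_{m,\delta}$.*

(a) *If $D'\subset D$ are nonempty closed convex sets and $\operatorname{dist}(c(D),D')\ge\delta$, then $Z(D')\le\frac23Z(D)$.*

(b) *If $D_1\supset\dots\supset D_N$ are closed convex sets and $y\in D_N$, then at most $\frac52I_{m,\delta}(y)$ indices $\nu<N$ satisfy $\operatorname{dist}(c(D_\nu),D_{\nu+1})\ge\delta$.*

*Proof.* (a) By separation there is $\xi\in E^*$ with $\|\xi\|=1$ such that
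$$\langle y,\xi\rangle\le t_0-\delta\quad\forall y\in D',\qquad\text{where }t_0=\langle c(D),\xi\rangle.$$
Put $D^t=\{y\in D:\langle y,\xi\rangle\ge t\}$ and $Y(t)=Z(D^t)/Z(D)$, with $w_\emptyset=0$.

First we show that $Y(t_0)\ge e^{-1}$. The function
$$(v,t)\mapsto\inf\{|y-v|^r:y\in D,\ \langle y,\xi\rangle\ge t\}\in[0,\infty]$$
is jointly convex. Moreover, $\pi_{m,\delta}$ is a linear image of the uniform distribution on a finite-dimensional convex body. Hence $Y$ is log-concave by Lemma 2.4.

Under the probability measure $d\mathbb P=w_D\,d\pi_{m,\delta}/Z(D)$, the bounded random variable $X(v)=\langle P_Dv,\xi\rangle$ has mean $t_0$. If $X(v)\ge t$, then $P_Dv\in D^t$ and $w_{D^t}(v)=w_D(v)$. Thus
$$Y(t)\ge Q(t):=\mathbb P(X\ge t).$$
For $0<u<1$, the set $\{t:Q(t)\le u\}$ is an increasing union of half-lines $[t,\infty)$, each of probability at most $u$ under the law of $X$. Hence $\mathbb P(Q(X)\le u)\le u$, and Jensen's inequality gives
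$$\log Y(t_0)\ge\mathbb E\log Y(X)\ge\mathbb E\log Q(X)\ge\int_0^1\log u\,du=-1.$$

Next fix $v$. If $X(v)\ge t_0-\delta/2$, then $\operatorname{dist}(P_Dv,D')\ge\delta/2$, and (2.1) gives
$$w_{D'}(v)\le e^{-2^r}w_D(v)\le e^{-4}w_D(v).$$
If $X(v)<t_0-\delta/2$, the same bound holds for $D^{t_0}$ in place of $D'$. Neither weight exceeds $w_D$, so
$$w_{D'}+w_{D^{t_0}}\le(1+e^{-4})w_D$$
everywhere. Integrating, we obtain $Z(D')/Z(D)\le1+e^{-4}-e^{-1}<\frac23$.

(b) The function $Z$ is increasing with respect to inclusion and is at most $1$. If there are $N'$ such indices, then (a) gives
$$e^{-I_{m,\delta}(y)}=Z(\{y\})\le Z(D_N)\le(2/3)^{N'}.$$
Since $\log\frac32>\frac25$, the assertion follows. ∎

**Lemma 2.8.** *If $s\ge0$, $y\in W(s,R)$, and $m=m(s,R,\delta)$, then*
$$I_{m,\delta}(y)\le a2^m\le2a\max\{1,\Lambda(s,R,\delta)\}.$$

*Proof.* Put $\varepsilon=\delta2^{m/r}$. The choice of $m$ gives $2^{s^2/4}R2^{-ms}\le\varepsilon$. Let $y_i$ be a point of $V_{2^i-1}$ nearest to $y$, so that $y_0=0$. Since $(m-i)s\le s^2/4+(m-i)^2$,
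$$\|y-y_i\|\le R2^{-is}\le\varepsilon2^{(m-i)^2}\qquad(0\le i\le m).$$

Fix $1\le i\le m$ and put $\nu=m-i+1$. The vector $u_i=y_i-y_{i-1}$ lies in $V_{2^i-1}$ and has norm at most $2\varepsilon2^{\nu^2}$. The variable $v_i$ is uniform on the ball of radius $3\varepsilon2^{\nu^2}$ in that subspace. This ball contains the ball of radius $\varepsilon2^{1-\nu}$ about $u_i$, and the ratio of the radii is $3\cdot2^{\nu^2+\nu-1}\le2^{3\nu^2}$.

By independence, the event that $\|v_i-u_i\|\le\varepsilon2^{i-m}$ for all $i$ has probability at least
$$\exp\Big(-3\log2\sum_{\nu=1}^m\nu^2\,2^{m-\nu+1}\Big)\ge\exp(-25\cdot2^m),$$
where we used $\sum_{\nu\ge1}\nu^22^{-\nu}=6$. On this event, $\|y-\sum_iv_i\|\le3\varepsilon$. Therefore
$$I_{m,\delta}(y)\le25\cdot2^m+(12b\varepsilon/\delta)^r\le a2^m.$$
The second inequality follows from the minimality of $m$. ∎

## 3. Main Results

We begin with strong convergence and its rate.

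**Theorem 3.1.** *Let $E$ be uniformly convex and uniformly smooth, with $r$ as in (1.5), and let $C\subset E$ be closed and convex. Let $T:C\to E^*$ be continuous, let $S:C\to C$ be relatively nonexpansive, and assume (1.2). Then every stage of Algorithm 1.1 is finite, and the following hold.*

(i) *The sequences $\{x_k\}$ and $\{p_k\}$ converge strongly to points $x^*,p\in\Omega$ with $\phi(x^*,p)\le\eta$. If $M=\Omega$, then $p=\Pi_\Omega x_0$.*

(ii) *Let $x(n)$ be the latest iterate $x_k$ available after $n$ tests. Then $\rho(x(n))=O(n^{-1/r})$.*

(iii) *For every rational $s>0$ such that $x^*$ is regular of order $s$,*
$$\rho(x(n))=O\big(n^{-s-1/r}\big).\tag{3.1}$$

*The implied constants may depend on the problem, on $s$, and on the choices made in the algorithm.*

*Proof.* Fix $q\in M$. By Lemma 2.5(a), $K$ is always closed and convex and contains $M$. In particular, $G_0$ is never deleted. Because $W_1=E$, every cell in position $1$ lies in the bounded set
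$$B=\{y\in E:h(y)\le h(q)+\eta\},$$
and hence so does every cell in a later position.

First we bound the length of stage $k$. Its list has at most $k+1$ cells, and none is appended during Step 3. Suppose that the cell in position $j$ is present throughout that step. Let $D_1,\dots,D_N$ be the sets $K\cap G_i$ used in the first $N$ rounds of type $j$. They are nonempty. They also decrease, because $K$ decreases and the index $i$ cannot decrease.

A test with residual at most $\delta_k$ settles the cell in which it was made, so there are at most $k+1$ such tests. Each other test with $\nu<N$ is made at distance greater than $\delta_k$ from $D_{\nu+1}$, by Lemma 2.5(a). With $m$ the value assigned to type $j$, Lemma 2.7(b) gives
$$N\le k+2+\tfrac52I_{m,\delta_k}(y)\qquad\forall y\in D_N.\tag{3.2}$$
Note also that any $2^{j+1}$ consecutive rounds include one of type $j$.

Apply this with $j=0$. The set $D_N$ either contains $q$ or lies in $G_1$, so it contains a point $y\in B$. Since $I_{0,\delta_k}(y)=(4|y|/\delta_k)^r$, every stage is finite, and
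$$\text{stage }k\text{ uses }O(2^{kr})\text{ tests.}\tag{3.3}$$

Next we show by induction that each position $j$ is eventually occupied by a cell $G_j^*$ that is never deleted. This is clear for $j=0$. Once $G_{j-1}^*$ is in place, Step 2 fills position $j$ whenever it is vacant. Suppose that this happens infinitely often.

If $K\cap G_{j-1}^*\cap W_j$ ever becomes empty, it stays empty. So all but finitely many of these cells are built from $D=K\cap A$ with one fixed set $A$. When such a cell has been deleted, the next set $D'$ is contained in $D$ and misses that cell. By (1.7),
$$\min_{D'}h\ge\min_Dh+2^{-j}\eta.$$
All these minima are at most $h(q)+\eta$, which is a contradiction.

If $G_j^*$, $j\ge1$, was built from $D$, then Lemma 2.2 gives $\phi(y,\Pi_Dx_0)\le2^{-j}\eta$ for all $y\in G_j^*$. By Lemma 2.1, $\operatorname{diam}G_j^*\to0$. These closed sets are nested, so their intersection is a single point $x^*$. For each $j$ we have $x_k\in G_j^*$ for all large $k$. Hence $x_k\to x^*$. Since $\rho(x_k)\le2^{-k}$, Lemma 2.5(b) gives $x^*\in\Omega$.

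Every value taken by $K$ is closed and meets every $G_j^*$. Therefore
$$x^*\in K\quad\text{at all times.}\tag{3.4}$$

Now consider $\{p_k\}$. The numbers $h(p_k)$ are nondecreasing and at most $h(q)$. For $k'\ge k$, Lemma 2.2 gives $\phi(p_{k'},p_k)\le h(p_{k'})-h(p_k)$. By Lemma 2.1, $\{p_k\}$ is a Cauchy sequence, with limit $p$, say. Since $p_{k+1}\in H(p_k)$,
$$\rho(p_k)\le\|p_k-p_{k+1}\|\to0,$$
so $p\in\Omega$. Also $h(p)\le h(q)$ for every $q\in M$, which identifies $p$ when $M=\Omega$.

For large $k$, relation (3.4), Lemma 2.2, and $x^*\in G_1^*$ give
$$\phi(x^*,p_k)\le h(x^*)-h(p_k)\le\eta.$$
Letting $k\to\infty$ completes the proof of (i).

Finally, suppose that $x^*$ is regular of rational order $s>0$, and choose $j\ge2$ with $s_j=s$ and $x^*\in W_j$. When $G_j^*$ was created, its predecessor was already $G_{j-1}^*$, because deleting a cell deletes all later ones. By (3.4), the set $K\cap G_{j-1}^*\cap W_j$ then contained $x^*$. Step 2 therefore chose $G_j^*\subset W_j$.

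In every later stage, (3.2) applies to type $j$ with $D_N\subset W_j$. By Lemma 2.8,
$$\text{stage }k\text{ uses }O\big(2^{kr/(rs+1)}\big)\text{ tests.}\tag{3.5}$$
If $x(n)=x_k$, then $n$ is at most the number of tests in the first $k+1$ stages. Summing (3.5) gives $n=O(2^{kr/(rs+1)})$. Hence $\rho(x(n))\le2^{-k}=O(n^{-s-1/r})$, which is (iii). The same argument with (3.3) proves (ii). ∎

**Corollary 3.2.** *In Theorem 3.1, let $E$ be a Hilbert space, take $r=2$, and let $T$ be Lipschitz. Suppose that every point of $\Omega$ is regular of a rational order $s>0$. Then $\{x_k\}$ converges strongly to a point of $\Omega$, and after $n$ evaluations of $T$ and $S$ the latest iterate $x$ satisfies*
$$\|x-Sx\|+\|x-\tilde x\|+\operatorname{dist}\big(f,T\tilde x+N_C(\tilde x)\big)=O\big(n^{-s-1/2}\big).$$

*Proof.* Combine Theorem 3.1 with Remark 2.6. ∎

When only a prescribed tolerance is required, one regular point of $M$ suffices, the order may be any nonnegative real number, and the constant is explicit.

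**Theorem 3.3.** *Under the assumptions of Theorem 3.1, Algorithm 1.2 stops at a point $z\in C$ with $\rho(z)\le\delta$. For every real $s\ge0$ and every $R>0$ with $M\cap W(s,R)\ne\emptyset$, the number of tests is at most*
$$12a\max\Big\{1,\ \big(2^{s^2/4}R/\delta\big)^{r/(rs+1)}\Big\}.\tag{3.6}$$

*Proof.* Such a pair $(s,R)$ exists, since $W(0,R)$ is the ball of radius $R$. Take $q\in M\cap W(s,R)$ and $m=m(s,R,\delta)$. The point $q$ always lies in $K$. By Lemma 2.5(a), each unsuccessful test is made at distance greater than $\delta$ from the next set $K$.

By Lemmas 2.7(b) and 2.8, at most $\frac52a2^m$ of the $3a2^m$ tests allotted to this $m$ can be unsuccessful. So the algorithm stops after at most $\sum_{i=1}^m3a2^i\le6a2^m$ tests, and (3.6) follows. ∎

The exponent in (3.1) and (3.6) cannot be improved in general. The proof uses the hidden sign method of Nemirovsky and Yudin [12], with a mapping that conceals all later coordinates once an earlier one is wrong.

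**Theorem 3.4.** *Let $2\le r<\infty$ and $s>0$. Take $E=C=\ell^r$ and $f=0$, let $S$ be the identity, and let $V_d$ be spanned by the first $d$ unit vectors. There are constants $L=L(r)$ and $R=R(r,s)$ with the following property. For every deterministic rule that chooses $z_n$ from $Tz_1,\dots,Tz_{n-1}$, there is an $L$-Lipschitz mapping $T$ such that $M=\Omega=\{q\}$, $q\in W(s,R)$, and*
$$\|Tz_n\|\ge\tfrac12(n+1)^{-s-1/r}\qquad\forall n\ge1.\tag{3.7}$$

For these problems $\rho(z)=\lambda\|Tz\|/3$ with $\lambda_0\le\lambda\le1$, so (3.7) bounds the residual from below as well.

*Proof.* Put $\alpha_i=i^{-s-1/r}$ and $\theta(t)=\min\{1,\max\{0,2-2t\}\}$. For $y\in\ell^r$, let $\mu_i=\|(y_1,\dots,y_i)\|$ and $\mu_0=0$. Define
$$\beta_i=\max\{\alpha_i,\mu_i\},\qquad\gamma_i=\theta\Big(\frac{\mu_{i-1}}{\alpha_i}\Big)\frac{\alpha_i}{\beta_i}\in[0,1],\qquad Uy=(\gamma_iy_i)_{i\ge1}.$$

First we show that $U$ is Lipschitz. Let primes refer to a second point $y'$, and put $\Delta=\|y-y'\|$. The functions $\mu_i$ and $\beta_i$ are $1$-Lipschitz and $\theta$ is $2$-Lipschitz, so
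$$|\gamma_i-\gamma_i'|\le\frac{2\Delta}{\beta_i}+\frac{\alpha_i\Delta}{\beta_i\beta_i'}\le\frac{3\Delta}{\beta_i}.$$
The set $A=\{i:\gamma_i>0\}=\{i:\mu_{i-1}<\alpha_i\}$ is an initial segment of the positive integers. For $l\in A$, we have $\beta_i\ge\alpha_l>\mu_{l-1}$ when $i<l$, and $\beta_l\ge|y_l|$. Hence $\|(y_i/\beta_i)_{i\in A}\|\le2$. The same estimates hold with $y$ and $y'$ exchanged. Since
$$|\gamma_iy_i-\gamma_i'y_i'|\le|y_i-y_i'|+|y_i|(\gamma_i-\gamma_i')_++|y_i'|(\gamma_i'-\gamma_i)_+,$$
we obtain $\|Uy-Uy'\|\le13\Delta$.

Next suppose that $\mu_n\ge\alpha_n$. Then $\gamma_i=0$ for $i>n$, so $Uy$ is determined by $y_1,\dots,y_n$. Let $l\le n$ be the first index with $\mu_l>\alpha_{l+1}/2$. For $i\le l$, we have $\theta(\mu_{i-1}/\alpha_i)=1$ and $\gamma_i\ge\gamma_l$. Thus
$$\|Uy\|\ge\gamma_l\mu_l=\min\{\mu_l,\alpha_l\}\ge\alpha_{n+1}/2.\tag{3.8}$$
Every $y\ne0$ satisfies $\mu_n\ge\alpha_n$ for some $n$. Hence $U$ vanishes only at $0$.

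For signs $\sigma_i\in\{-1,1\}$, put $q=(\sigma_i\alpha_i)_{i\ge1}$ and $Tx=JU(x-q)$. Since $\ell^r$ is $2$-uniformly smooth, $J$ is Lipschitz. So $T$ is Lipschitz with a constant depending only on $r$. The mapping $J$ preserves the signs of coordinates, so $\langle x-q,Tx\rangle\ge0$ for all $x$. As $q$ is the only zero of $T$, we have $M=\Omega=\{q\}$. Moreover,
$$\operatorname{dist}(q,V_d)^r=\sum_{i>d}i^{-rs-1}\le\Big(1+\frac1{rs}\Big)(d+1)^{-rs},$$
which determines $R$.

Finally we choose the signs inductively. Suppose that $\sigma_1,\dots,\sigma_{n-1}$ determine $Tz_1,\dots,Tz_{n-1}$, whatever the later signs are. Then they determine $z_n$. Choose $\sigma_n$ so that the $n$th coordinate of $z_n-q$ has modulus at least $\alpha_n$. For $y=z_n-q$ we then have $\mu_n\ge\alpha_n$. Hence $Tz_n$ is determined by $\sigma_1,\dots,\sigma_n$, and (3.8) gives (3.7). ∎

*Remark 3.5.* Condition (1.2) replaces the hypotheses of [1, Theorem 3.1] and is not implied by them. The limit found there is nevertheless recovered. Running Algorithm 1.1 with the constant mapping $T\equiv f$ gives $M=\Omega=F(S)$ and $p_k\to\Pi_{F(S)}x_0$, with no continuity assumption on $S$.

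The rate (3.1) is proved for $\{x_k\}$, whose limit may differ from $p$ within the tolerance $\eta$ when $\Omega$ has more than one point. It concerns the residual. No rate for $\|x_k-x^*\|$ is asserted.
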